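# Price Competition Can Change the Scaling Law of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that personalize prices can profit from making the same mistakes as their competitors. We ask what this incentive does to learning as datasets grow. Two firms play the discounting game of Jo, Creel, Wilson, and Raghavan (2025), and each may apply any learning algorithm to its own training data. In a Gaussian model where the best attainable error decays as $N^{-\gamma}$ in the sample size $N$, we show that *(1)* the equilibrium is unique for large $N$; *(2)* its error decays only as $N^{-\gamma/(1+\gamma)}$; and *(3)* it is asymptotically ridge regression with a penalty that is too large by a polynomial factor. We determine the leading constants of the error. A firm with many times its rival's data ends up no more accurate than the rival. Relative to accuracy-optimal learning, the equilibrium removes almost all price disagreement, which benefits both firms and harms consumers.

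## 1. Introduction

A firm that trains a pricing model must decide how closely to fit its data. A close fit uncovers more about consumers, but it also picks up noise that the firm's competitor has not seen. The two firms then quote different prices to the same person, and the one quoting more is undercut.

Jo et al. (2025) showed that firms may accept a less accurate model in order to avoid this. In their theory, accuracy and correlation are parameters, and some positive sacrifice of accuracy can be sustained in equilibrium. In their experiments, firms sometimes prefer logistic regression to a more accurate random forest. These results leave open how large the sacrifice is when firms design their own algorithms, and whether it matters once data are plentiful.

**Correlation and scale.** One might expect the effect to fade. Accurate models rarely disagree, so there seems to be little left to coordinate. The difficulty is that the two costs vanish at different speeds. A small estimation error misclassifies only consumers near the discount threshold, for whom the decision hardly matters, so its cost is quadratic. Disagreeing with a competitor has a fixed cost even for those consumers, so its cost is linear. With enough data, an accuracy-optimal firm loses far more to disagreement than to inaccuracy.

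**Our contributions.** We keep the payoffs of Jo et al. and replace their exogenous predictions with training data. We place no restriction on the algorithms that firms use. The resulting game has a unique equilibrium (Theorem 4.1), in which the scaling exponent falls from $\gamma$ to $\gamma/(1+\gamma)$ (Theorem 4.2). For example, a task that can be learned at rate $N^{-1/2}$ is learned at rate $N^{-1/3}$. We identify the equilibrium algorithm (Theorem 4.3) and its effect on welfare (Theorem 4.4). Section 5 considers unequal and overlapping datasets, and Section 6 discusses whether sacrificed accuracy is evidence of collusion.

## 2. Related Work

**Homogeneity and model choice under competition.** The closest work is Jo et al. (2025), which builds on the study of algorithmic monoculture (Kleinberg & Raghavan, 2021). Iyer & Ke (2024) find that competition in targeting favors simpler, more biased models. Feng et al. (2019) find a preference for variance over bias when the better prediction wins the customer. Jagadeesan et al. (2023) show, in a population-level model, that better representations can lower the accuracy that users receive under competition. To our knowledge, no earlier work derives a change in the sample-size exponent from equilibrium play over all learning algorithms.

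**Coordination with private information.** Our uniqueness proof adapts the translation argument from global games (Carlsson & van Damme, 1993; Frankel et al., 2003; Morris & Shin, 2003). Selection of the risk-dominant action is the familiar conclusion of that literature. Our subject is the rate at which it is approached when the signal is an infinite-dimensional dataset.

Morris & Shin (2002) show that a coordination motive of given strength makes players underweight private signals. We use their linear equilibrium as an approximation, but here the effective strength is endogenous and diverges with $N$. We also use potential functions (Monderer & Shapley, 1996), a version of rank beliefs (Morris et al., 2016), and the calibration technique from total variation minimization (see Chambolle et al., 2010).

**Agreement between learned models.** Work on co-regularization (Sindhwani et al., 2005), model agreement (Eaton et al., 2026), and pointwise replicability (e.g., Zhang, 2026) treats agreement as a designer's goal. In our model no one imposes agreement, the learners share no random seed, and the market determines how much agreement is reached.

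## 3. Model

Two firms sell identical goods at zero cost. Each offers a consumer either the full price $H$ (action 1) or a discounted price $L\in(0,H)$ (action 0).

**Consumer behavior.** We follow Jo et al. A high-type consumer is willing to pay $H$, and a low-type consumer only $L$. Equal affordable prices split demand evenly. Faced with different prices, a high type pays $H$ with probability $\sigma$, and a low type always takes the discount. If the consumer is a high type with probability $\theta$, a firm's expected profit is:

| | Rival offers $H$ | Rival offers $L$ |
|---|---|---|
| **Offer $H$** | $\theta H/2$ | $\sigma\theta H$ |
| **Offer $L$** | $(1-\sigma\theta)L$ | $L/2$ |

The gain from offering $H$ rather than $L$, against rival action $s$, is
$$g(\theta,s)=A(\theta)+C(\theta)(2s-1),$$
where
$$A(\theta)=\frac{H+2\sigma(H+L)}{4}(\theta-\theta^\circ),\qquad \theta^\circ=\frac{3L}{H+2\sigma(H+L)},\qquad C(\theta)=\frac{\theta\,(H-2\sigma(H-L))-L}{4}.$$
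The inequality $C(\theta)>0$ is exactly the condition under which firms prefer correlation in Theorem 4.2 of Jo et al. We assume throughout that
$$\frac{L}{2H}<\sigma<\frac{H}{4H-2L}.\tag{1}$$
This interval is nonempty for every $H>L$. The lower bound rules out an equilibrium in which both firms always discount. The upper bound says that $C(\theta^\circ)>0$.

**Firms' information structure.** A consumer has binary features $x\in\{\pm1\}^{\mathbb N}$, with intercept $x_1=1$. The distribution of $x$ is arbitrary. The probability of a high type is
$$\theta=\Lambda(f),\qquad f=\sum_{k\ge1}\xi_kx_k .$$
The link $\Lambda:\mathbb R\to(0,1)$ is onto and twice continuously differentiable, with $\Lambda'>0$ and with $\Lambda',\Lambda''$ bounded. Logistic and probit links both qualify. The unknown coefficients are independent, with $\xi_k\sim\mathcal N(0,\lambda_k)$, $\lambda_k=k^{-\alpha}$, and $\alpha>1$.

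Firm $i$ has $N_i=n_iN$ observations, where $n_1,n_2>0$ are fixed and $N\to\infty$. Its private dataset $Y_i$ consists of one noisy estimate of each coefficient:
$$Y_{ik}=\xi_k+\eta_{ik}/\sqrt{N_i}.$$
The pairs $(\eta_{1k},\eta_{2k})$ are standard bivariate normal with fixed correlation $\rho\in[0,1)$. They are independent across $k$ and independent of $\xi$. This is the Gaussian sequence model, a standard idealization of nonparametric regression (Brown & Low, 1996). The parameter $\rho$ represents overlap between the datasets.

**Equilibrium concept.** A strategy $s_i$ is any measurable map from a dataset and a consumer's features to a probability of offering $H$. It therefore describes a learning algorithm together with the pricing rule it outputs. A Bayes Nash Equilibrium (BNE) requires a best response at every dataset and every $x$.

**Accuracy and disagreement.** We will see that equilibrium play converges to the rule $s^\circ=\mathbf 1\{\theta>\theta^\circ\}$. We measure error against this limit:
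$$\mathrm{Err}(s_i)=\mathbb E\big[\,|\theta-\theta^\circ|\,\mathbf 1\{s_i\ne s^\circ\}\big],\qquad \mathrm{Dis}(s)=\mathbb P[s_1\neq s_2].$$
The error is the usual cost-sensitive excess risk. When $\theta^\circ=1/2$, it is half the excess probability of misclassifying the consumer's type. It is minimized by the *accuracy-optimal* rule
$$s_i^{\rm acc}=\mathbf 1\{\mathbb E[\theta\mid Y_i]>\theta^\circ\}.$$

Our results use the following quantities.

| Quantity | Interpretation |
|---|---|
| $\gamma=1-1/\alpha\in(0,1)$ | Scaling exponent of the task |
| $d=\frac1{N_1}+\frac1{N_2}-\frac{2\rho}{\sqrt{N_1N_2}}$ | Variance of $Y_{1k}-Y_{2k}$ |
| $f^\circ=\Lambda^{-1}(\theta^\circ)$ | Index of the marginal consumer |
| $\varphi$ | Density of $f\sim\mathcal N(0,\sum_k\lambda_k)$ at $f^\circ$ |
| $\chi=\frac{C(\theta^\circ)}{A'(\theta^\circ)\Lambda'(f^\circ)}>0$ | Value of agreement relative to accuracy |
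| $J=\int_0^\infty\frac{\mathrm dt}{1+t^\alpha}=\frac{\pi/\alpha}{\sin(\pi/\alpha)}$ | A constant of the task |

## 4. Main Results

We find that *(1)* firms have only one equilibrium way to learn; *(2)* it has a worse scaling exponent; *(3)* it amounts to over-regularization; and *(4)* consumers pay for it.

**(1) The equilibrium algorithms are unique.** If $\theta$ were known and close to $\theta^\circ$, both $(H,H)$ and $(L,L)$ would be equilibria. Private training data remove this multiplicity.

**Theorem 4.1.** *For all sufficiently large $N$, there is a pure BNE $s^*=(s_1^*,s_2^*)$, and every BNE agrees with it almost surely. Alternating best responses converge to $s^*$ almost surely from any initial strategy.*

All proofs are in Appendix B.

**(2) Competition lowers the scaling exponent.** Define the *effective sample size* $M$ and a constant $E_0$ by
$$M=\Big(\frac{2\pi\gamma J}{\chi^2d}\Big)^{1/(1+\gamma)}=\Theta\big(N^{1/(1+\gamma)}\big),\qquad E_0=\tfrac12J\Lambda'(f^\circ)\varphi .$$

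**Theorem 4.2.** *For each firm $i$, as $N\to\infty$,*
$$\mathrm{Err}(s_i^{\rm acc})\sim E_0\,N_i^{-\gamma},\qquad \mathrm{Err}(s_i^*)\sim(1-\gamma)\,E_0\,M^{-\gamma}=\Theta\big(N^{-\gamma/(1+\gamma)}\big).$$

The ratio of equilibrium error to attainable error therefore diverges like $N^{\gamma^2/(1+\gamma)}$. However large $\gamma$ is, the equilibrium exponent stays below $1/2$.

For intuition, suppose that both firms regularize as if they had $M\ll N$ observations. They fit about $M^{1-\gamma}$ coefficients and incur error of order $M^{-\gamma}$. Each fitted coefficient carries private noise of variance about $1/N$, so the firms disagree with probability of order $\sqrt{M^{1-\gamma}/N}$. The two costs balance when $M^{1+\gamma}\approx N$. The work in the proof is to show that the equilibrium makes this trade, even though nonlinear algorithms are available and no firm internalizes its rival's loss.

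As an example, take $H/L=4$, $\sigma=1/5$, $\alpha=2$, a logistic link, and two independent datasets of size $N$. Then $\theta^\circ=1/2$, $\chi=4/15$, and $M\approx10.6\,N^{2/3}$. Asymptotically, halving the excess misclassification rate takes four times the data for an accuracy-optimal firm, and eight times the data in equilibrium.

**(3) Firms over-regularize.** The posterior mean of $\xi$ is the ridge estimate with penalty $N_i^{-1}\sum_k\beta_k^2/\lambda_k$ on the fitted coefficients $\beta_k$. Replacing $N_i$ by $M$ gives the rule
$$s_i^{\rm ridge}=\mathbf 1\Big\{\sum_k\frac{M\lambda_k}{1+M\lambda_k}\,Y_{ik}\,x_k>f^\circ\Big\}.$$

**Theorem 4.3.** *For each firm $i$,*
$$\mathbb P[s_i^*\ne s^\circ]=\Theta(M^{-\gamma/2}),\qquad \mathbb P[s_i^*\neq s_i^{\rm ridge}]=o(M^{-\gamma/2}).$$

Thus ridge regression reproduces all but a vanishing fraction of the equilibrium's mistakes. Its penalty exceeds the accuracy-optimal one by a factor of order $N^{\gamma/(1+\gamma)}$.

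**(4) Almost all price disagreement disappears, and consumers are worse off.** Consumer welfare is expected valuation minus price paid, counting zero when there is no purchase. Let $\delta_L\ge0$ be a low type's expected surplus at price $L$.

**Theorem 4.4.** *We have $\mathrm{Dis}(s^{\rm acc})=\Theta(N^{-\gamma/2})$, while*
$$\mathrm{Dis}(s^*)\sim\frac{2\gamma J\varphi}{\chi}M^{-\gamma}=o\big(\mathrm{Dis}(s^{\rm acc})\big).$$
*Moving from $s^{\rm acc}$ to $s^*$ raises each firm's profit by $(1+o(1))\,C(\theta^\circ)\,\mathrm{Dis}(s^{\rm acc})$. It lowers consumer welfare by*
$$(1+o(1))\Big[\theta^\circ\big(\tfrac12-\sigma\big)(H-L)+\tfrac12(1-\theta^\circ)\delta_L\Big]\mathrm{Dis}(s^{\rm acc}).$$

Consumers benefit when the firms disagree, because a discount is then on offer. To first order, they lose this entire benefit.

## 5. Data Advantages and Data Sharing

The datasets enter the equilibrium error only through $d$, which measures how much they differ from each other. The following statements are immediate from Theorem 4.2.

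**Corollary 5.1.** *Fix $n_1,n_2,\rho$ and let $N\to\infty$.*

1. *The ratio $\mathrm{Err}(s_1^*)/\mathrm{Err}(s_2^*)$ tends to $1$, whereas $\mathrm{Err}(s_1^{\rm acc})/\mathrm{Err}(s_2^{\rm acc})$ tends to $(n_2/n_1)^\gamma$.*
2. *If $\rho=0$ and $n_1\ge n_2$, multiplying $n_1$ by any constant reduces the leading term of the equilibrium error by a factor of less than $2^{\gamma/(1+\gamma)}<\sqrt2$.*
3. *If $n_1=n_2$, the leading term of the equilibrium error is proportional to $(1-\rho)^{\gamma/(1+\gamma)}$.*

A firm with a thousand times its rival's data is thus asymptotically no more accurate than the rival. It leaves unused the patterns that the rival cannot reliably find.

The sacrifice of accuracy also shrinks as the datasets overlap more. In the boundary case of identical datasets, no sacrifice is needed. Both firms then know $\hat\theta=\mathbb E[\theta\mid Y_1]$. By (1), $g(\hat\theta,1)>0$ when $\hat\theta>\theta^\circ$ and $g(\hat\theta,0)<0$ otherwise, so $s^{\rm acc}$ is a BNE.

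## 6. Discussion

Scaling laws (Kaplan et al., 2020) are usually viewed as properties of a task and a learning method. In our model the exponent of a deployed algorithm also depends on the market. Firms homogenize without any shared vendor, code, or data, simply by favoring what each expects the other to have learned.

**Limitations.** Our proofs cover two firms, two prices, a common Gaussian prior, and Gaussian data. We do not prove the corresponding statements for binary purchase records, and we report no experiments. The results are asymptotic, and the gap can open slowly: in the example above, the error ratio grows like $N^{1/6}$. The welfare effects per consumer also vanish as $N$ grows.

### 6.1. Legal Implications

**Sacrificed accuracy need not be contrary to self-interest.** Jo et al. suggest that choosing a weaker model could serve as an antitrust "plus factor." In their game, using the more accurate independent models is itself an equilibrium, so leaving it is a costly signal. When firms can choose how much to regularize, $s^{\rm acc}$ is not an equilibrium for large $N$. Unilateral best responses lead to an arbitrarily large proportional loss of accuracy, with no invitation or agreement.

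**A test based on accuracy can point to the wrong firms.** Among equally sized firms in our model, those that share no data give up the most accuracy. Those that share all their data need give up none, and then never disagree. An accuracy shortfall should therefore be interpreted together with evidence about where the training data came from.

## References

Brown, L. D. and Low, M. G. Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24, 1996.

Carlsson, H. and van Damme, E. Global games and equilibrium selection. *Econometrica*, 61, 1993.

Chambolle, A., Caselles, V., Cremers, D., Novaga, M., and Pock, T. An introduction to total variation for image analysis. In *Theoretical Foundations and Numerical Methods for Sparse Recovery*, 2010.

Eaton, E., Goel, S., Hussing, M., Kearns, M., Roth, A., Sengupta, S. B., and Sorrell, J. Model agreement via anchoring. arXiv:2602.23360, 2026.

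Feng, Y., Gradwohl, R., Hartline, J., Johnsen, A., and Nekipelov, D. Bias-variance games. arXiv:1909.03618, 2019.

Frankel, D. M., Morris, S., and Pauzner, A. Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory*, 108, 2003.

Iyer, G. and Ke, T. T. Competitive model selection in algorithmic targeting. *Marketing Science*, 2024.

Jagadeesan, M., Jordan, M. I., Steinhardt, J., and Haghtalab, N. Improved Bayes risk can yield reduced social welfare under competition. arXiv:2306.14670, 2023.

Jo, N., Creel, K., Wilson, A., and Raghavan, M. Homogeneous algorithms can reduce competition in personalized pricing. arXiv:2503.15634, 2025.

Kaplan, J., et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

Kleinberg, J. and Raghavan, M. Algorithmic monoculture and social welfare. *PNAS*, 118, 2021.

Monderer, D. and Shapley, L. S. Potential games. *Games and Economic Behavior*, 14, 1996.

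Morris, S. and Shin, H. S. Social value of public information. *American Economic Review*, 92, 2002.

Morris, S. and Shin, H. S. Global games: Theory and applications. In *Advances in Economics and Econometrics*, 2003.

Morris, S., Shin, H. S., and Yildiz, M. Common belief foundations of global games. *Journal of Economic Theory*, 163, 2016.

Sindhwani, V., Niyogi, P., and Belkin, M. A co-regularization approach to semi-supervised learning with multiple views. *ICML Workshop on Learning with Multiple Views*, 2005.

Zhang, G. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.

## Appendix A. Model (Continued)

**Conventions.** The index $j$ denotes firm $i$'s rival, and $N$ is always sufficiently large. Positive constants $c,K$ and the constants in $O(\cdot)$ depend only on the fixed parameters. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. We write $\bar A=A\circ\Lambda$, $\bar C=C\circ\Lambda$, and $\bar C^-=\max(-\bar C,0)$.

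**Reduction to one consumer.** Incentives are separate for each $x$. Multiplying $\xi_k$ and $Y_{ik}$ by $x_k$ preserves their joint law. It therefore suffices to treat $x=(1,1,\dots)$, so that $f=\sum_k\xi_k$.

**Beliefs.** Datasets lie almost surely in $\{y:\sum_k\lambda_k|y_k|<\infty\}$, which we take as the signal space. Put $\nu_i=1/N_i$ and $\nu_{12}=\rho\sqrt{\nu_1\nu_2}$. Given $Y_i=y$, we have $f=m_i(y)+e$ and $Y_j=Ty+Z$, where
$$m_i(y)=\sum_k\frac{\lambda_k}{\lambda_k+\nu_i}y_k,\qquad (Ty)_k=\frac{\lambda_k+\nu_{12}}{\lambda_k+\nu_i}y_k .$$
The pair $(e,Z)$ is centered Gaussian, with a law that does not depend on $y$. Comparison with an integral gives
$$v_i:=\operatorname{Var}e=\sum_k\frac{\lambda_k\nu_i}{\lambda_k+\nu_i}\sim JN_i^{-\gamma}.$$
We write $m_i$ for $m_i(Y_i)$. Firm $i$'s expected gain from offering $H$ against a strategy $s$ is
$$G_i(y;s)=\mathbb E\,g\big(\Lambda(m_i(y)+e),\,s(Ty+Z)\big).$$

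**Dominance regions.** The functions $g(\cdot,1)$ and $g(\cdot,0)$ are increasing, with slopes at least $\sigma H$. They vanish at $\theta_-=2L/(H+2\sigma L)$ and $\theta_+=L/(2\sigma H)$ respectively. Assumption (1) gives $\theta_-<\theta^\circ<\theta_+<1$. The function $C$ is increasing, and $C(\theta_-)=-g(\theta_-,0)/2>0$.

Fix $m_-<\Lambda^{-1}(\theta_-)$ with $\bar C(m_-)>0$, and fix $m_+>\Lambda^{-1}(\theta_+)$. Since $v_i\to0$, the following hold.

- **(D1)** Every best response equals $0$ where $m_i(y)\le m_-$, and equals $1$ where $m_i(y)\ge m_+$.
- **(D2)** If $m_i(y)\ge m_-$, then $\mathbb E[\bar C^-(f)\mid Y_i=y]\le K\exp(-cN^\gamma)$.

For (D1), bound $g(\theta,s)$ between the minimum and maximum of $g(\theta,0)$ and $g(\theta,1)$. Statement (D2) is a Gaussian tail bound.

## Appendix B. Proofs

### B.1. Proof of Theorem 4.1

Write $y+t$ for $y$ with its first coordinate increased by $t$, and let $s^t(y)=s(y-t)$.

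Given $\xi$, $Y_i$, and the other coordinates of $Y_j$, the coordinate $Y_{j1}$ is normal with variance $(1-\rho^2)\nu_j$. Let $\ell=\max_j((1-\rho^2)\nu_j)^{-1/2}=O(\sqrt N)$. Shifting this normal law by $t$ changes it by at most $\ell|t|$ in total variation. Hence, for every strategy $s$ and bounded $F$,
$$\big|\mathbb E[F(f)\,(s^t(Y_j)-s(Y_j))\mid Y_i=y]\big|\le\ell|t|\;\mathbb E[\,|F(f)|\mid Y_i=y].\tag{2}$$

Call two strategies $s,s'$ of the same firm *$\delta$-close* if, for all $y$ and all $t>\delta$,
$$s(y)>0\Rightarrow s'(y+t)=1\qquad\text{and}\qquad s'(y)>0\Rightarrow s(y+t)=1.$$
We have $m_i(y+t)=m_i(y)+t/(1+\nu_i)$. So by (D1), any two best responses of the same firm are $\delta_0$-close, where $\delta_0=2(m_+-m_-)$.

**Lemma B.1.** *There is $\kappa=\kappa_N<1$ with the following property. If $s,s'$ are $\delta$-close strategies of firm $j$, and $b,b'$ are best responses to them, then $b,b'$ are $\kappa\delta$-close.*

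*Proof.* Suppose $b(y)>0$, so that $G_i(y;s)\ge0$ and $m_i(y)>m_-$. Let $t>0$. If $m_i(y+t)\ge m_+$, then $b'(y+t)=1$ by (D1). We may therefore assume that $m_i(y)$ and $m_i(y+t)$ both lie in $[m_-,m_+]$.

First shift both the firm's data and the rival's strategy by $t$. With $q=(\nu_i-\nu_{12})/(1+\nu_i)=O(1/N)$,
$$G_i(y+t;s^t)=\mathbb E\,g\Big(\Lambda\big(m_i(y)+\tfrac t{1+\nu_i}+e\big),\ s(Ty+Z-qt)\Big).$$
By (2), deleting $-qt$ changes this by $O(t/\sqrt N)$. The slope of $g$ in $\theta$ is at least $\sigma H$, the derivative $\Lambda'$ is bounded below on $[m_--1,m_++1]$, and $\mathbb P[|e|\le1]\ge1/2$. Thus, for a constant $c_0>0$,
$$G_i(y+t;s^t)\ge G_i(y;s)+c_0t\ge c_0t.$$

Now take $t'>\max(t,\delta)$. Closeness gives $s^{t'}\le s'\le s^{-t'}$. By (2) and (D2),
$$G_i(y+t;s')-G_i(y+t;s^{t'})\ge-2\,\mathbb E\big[\bar C^-(f)\,(s^{-t'}-s^{t'})(Y_j)\mid Y_i=y+t\big]\ge-\tfrac12c_0t'.$$
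By (2) again, with $K_N=2\ell\sup|\bar C|$,
$$G_i(y+t;s^{t'})\ge G_i(y+t;s^t)-K_N(t'-t).$$
Combining the three inequalities and letting $t'\downarrow\max(t,\delta)$ gives
$$G_i(y+t;s')\ge c_0t-\tfrac12c_0\max(t,\delta)-K_N\max(\delta-t,0).$$
This is positive whenever $t>\kappa\delta$, where $\kappa=(c_0/2+K_N)/(c_0+K_N)$. Hence $b'(y+t)=1$. The other implication follows by symmetry. ∎

*Proof of Theorem 4.1.* Call a Borel set *thin* if it meets each line $\{y+t:t\in\mathbb R\}$ in at most one point. A thin set has probability zero under the law of $Y_j$ given $Y_i=y$, for every $y$.

Start from any strategy and alternate best responses. Let $s_{i,n}$ be firm $i$'s $n$th response. By Lemma B.1, $s_{i,n}$ and $s_{i,n'}$ are $\kappa^{n-1}\delta_0$-close for all $n'\ge n$.

Fix a line, and put $T_n=\inf\{t:s_{i,n}(y+t)>0\}$, which is finite by (D1). Closeness shows that $(T_n)$ is Cauchy. It also shows that $s_{i,n}$ equals $0$ below $T_n$ and equals $1$ above $T_n+\kappa^{n-1}\delta_0$. So outside a thin set, $s_{i,n}(y)$ is eventually constant, with a limit $s_i^*(y)\in\{0,1\}$.

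By bounded convergence, $G_i(y;s_{j,n})\to G_i(y;s_j^*)$ for every $y$. Thus $s_i^*$ is a best response to $s_j^*$ outside a thin set. Redefine it there to be a pure best response. This changes no value of $G_1$ or $G_2$, so $s^*$ is a BNE.

Finally, apply Lemma B.1 repeatedly to any two BNE. Their corresponding strategies are $\kappa^n\delta_0$-close for every $n$, and hence $0$-close. On each line they are then the same threshold function, except possibly at the threshold. So they agree almost surely. ∎

For pure profiles, define
$$X(s)=\mathbb E\big[C(\theta)\mathbf 1\{s_1\ne s_2\}\big],\qquad \Psi(s)=X(s)-\mathbb E[A(\theta)(s_1+s_2)].$$
Changing $s_i$ from $0$ to $1$ changes the integrand of $\Psi$ by $-g(\theta,s_j)$. Best responses therefore never increase $\Psi$. Since alternating pure best responses converge to $s^*$, bounded convergence gives
$$\Psi(s^*)\le\Psi(s)\quad\text{for every pure profile }s.\tag{3}$$

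### B.2. Gaussian Threshold Rules

**Lemma B.2.** *Let $(f,U_1,U_2)$ be centered and jointly Gaussian, depending on $N$, with $b_i^2=\mathbb E(U_i-f)^2\to0$. Let $s_i=\mathbf 1\{U_i>f_i\}$ with $f_i\to f^\circ$. Put $\Delta=U_1-U_2$ and $\varsigma^2=\operatorname{Var}\Delta$.*

*(a) If $\operatorname{Cov}(f,U_i-f)$ and $f_i-f^\circ$ are $O(b_i^2)$, then $\mathrm{Err}(s_i)\sim\frac12\Lambda'(f^\circ)\varphi\,b_i^2$ and $\mathbb P[s_i=1]=\mathbb P[f>f^\circ]+O(b_i^2)$.*

*(b) If $\operatorname{Cov}(U_1,\Delta)$ and $f_1-f_2$ are $o(\varsigma)$, then $\mathrm{Dis}(s)\sim\varphi\sqrt{2/\pi}\,\varsigma$.*

*(c) If $f_1=f_2$, then $\mathrm{Dis}(s)=O(\varsigma)$.*

*Proof.* (a) Regressing $U_i$ on $f$ gives $s_i=\mathbf 1\{f+b'Z>f^\circ+O(b_i^2)\}$, where $b'\sim b_i$ and $Z$ is a standard normal independent of $f$. Given $f=f^\circ+b_it$, the probability that $s_i\neq s^\circ$ tends to $\Phi(-|t|)$ and is at most $\Phi(1-|t|/2)$. Here $\Phi$ is the standard normal distribution function. Dominated convergence gives
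$$b_i^{-2}\,\mathrm{Err}(s_i)\to\Lambda'(f^\circ)\varphi\int_{\mathbb R}|t|\,\Phi(-|t|)\,\mathrm dt=\tfrac12\Lambda'(f^\circ)\varphi.$$
The second claim follows from $\operatorname{Var}U_i=\operatorname{Var}f+O(b_i^2)$.

(b) Given $\Delta=\varsigma t$, the rules disagree when $U_1$ lies between $f_1$ and $f_2+\varsigma t$. This interval has length $\varsigma(|t|+o(1))$. Because $\operatorname{Cov}(U_1,\Delta)/\varsigma\to0$, the conditional density of $U_1$ is uniformly bounded and tends to $\varphi$ on the interval. Integrate over the standard normal variable $t$.

(c) Write $\Delta=\beta U_1+Z'$, where $Z'$ is independent of $U_1$, $|\beta|=O(\varsigma)$, and $\mathbb E|Z'|\le\varsigma$. Disagreement implies $|U_1-f_1|\le|\Delta|$, and hence $|U_1-f_1|\le2(|\beta f_1|+|Z'|)$. Condition on $Z'$ and use the bounded density of $U_1$. ∎

### B.3. A Candidate Equilibrium

Put $\varepsilon=M^{-\gamma}$ and $\bar w_k=M\lambda_k/(1+M\lambda_k)$. We have $M^{1/\alpha}/N=\Theta(\varepsilon^2)$ and $v_i=o(\varepsilon)$.

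The next lemma constructs linear scores with a special property. The amount by which a firm's score falls short of its posterior mean is proportional to the amount by which it expects its score to exceed its rival's.

**Lemma B.3.** *There are $h=h_N>0$ and scores $u_i=\sum_kw_{ik}Y_{ik}$ with the following properties. Writing $\Delta_i=u_i-u_j$, $\varsigma^2=\operatorname{Var}\Delta_i$, and $z_i=m_i-u_i$:*

*(a) $\mathbb E[\Delta_i\mid Y_i]=z_i/h$ and $h\varsigma=\chi\sqrt{2/\pi}$.*

*(b) $\mathbb E(u_i-f)^2\sim(1-\gamma)J\varepsilon$ and $\varsigma\sim\sqrt{2\pi}\,\gamma J\varepsilon/\chi$.*

*(c) $\operatorname{Cov}(f,u_i-f)=O(\varepsilon)$ and $\operatorname{Cov}(f-m_i,\Delta_i)=O(\varepsilon^2)$.*

*(d) $\mathbb E\big(u_i-\sum_k\bar w_kY_{ik}\big)^2=o(\varepsilon)$.*

*Proof.* Set $h=2/(daM)$, where $a\in[1/2,2]$ will be chosen below. Then $h=\Theta(N/M)\to\infty$. We suppress the index $k$ and write $p_i=\lambda+\nu_i$ and $p_{12}=\lambda+\nu_{12}$.

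*The weights.* Comparing coefficients of $Y_{ik}$, the first identity in (a) is equivalent to
$$(1+h)p_iw_i-hp_{12}w_j=\lambda\qquad(i=1,2).$$
The solution is
$$w_i=\frac{\lambda[(1+h)p_j+hp_{12}]}{Q},\qquad Q=(1+2h)p_1p_2+h^2(\lambda d+\nu_1\nu_2-\nu_{12}^2).$$
Since $\rho<1$, we have $Q=\Theta\big(h(\lambda+1/N)(\lambda+1/M)\big)$, uniformly in $k$ and $a$.

The numerator of $w_i$ is $O(h\lambda(\lambda+1/N))$. It differs from $Q$ by $O(h^2(\lambda+1/N)/N)$. Also, $w_1-w_2=\lambda(1+h)(\nu_2-\nu_1)/Q$. Therefore
$$|w_i|\le K\bar w,\qquad|1-w_i|\le K(1-\bar w),\qquad|w_1-w_2|\le\frac{K\bar w}{1+N\lambda}.\tag{4}$$
In particular, the series defining $u_i$ converges on the whole signal space.

*Limits of sums.* Suppose $a\to a_\infty$, and take $k=\lceil tM^{1/\alpha}\rceil$ for fixed $t>0$. Then $M\lambda\to t^{-\alpha}$ and $N\lambda\to\infty$. The numerator of $w_i$ is asymptotic to $2h\lambda^2$, and $Q\sim2h\lambda(\lambda+1/(aM))$. Hence
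$$w_i\to\frac{a_\infty}{a_\infty+t^\alpha}.$$

If $|F_N(k)|\le K\bar w_k$ and $F_N(\lceil tM^{1/\alpha}\rceil)\to F(t)$, then $M^{-1/\alpha}\sum_kF_N(k)\to\int_0^\infty F$. This is dominated convergence with the bound $K/(1+t^\alpha)$. We use it together with the identity $\lambda(1-\bar w)=\bar w/M$ and the integrals
$$\int_0^\infty\frac{\mathrm dt}{(1+t^\alpha)^2}=\gamma J,\qquad\int_0^\infty\frac{t^\alpha\,\mathrm dt}{(1+t^\alpha)^2}=(1-\gamma)J,$$
which follow by integration by parts.

*The choice of $a$.* We have
$$\varsigma^2=\sum_k\big[\lambda(w_1-w_2)^2+\nu_1w_1^2+\nu_2w_2^2-2\nu_{12}w_1w_2\big].$$
By (4), $N$ times the summand is at most $K\bar w$, and $N\lambda(w_1-w_2)^2\to0$ at each fixed $t$. Thus $\varsigma^2\sim d\gamma J(a_\infty M)^{1/\alpha}$. The definition of $M$ then gives
$$h\varsigma\to\chi\sqrt{2/\pi}\;a_\infty^{-(1+\gamma)/2}.$$
For each $N$, the product $h\varsigma$ is continuous in $a$. By the intermediate value theorem, we can choose $a=a_N\to1$ so that $h\varsigma=\chi\sqrt{2/\pi}$ exactly. This proves (a). Substituting $d=2\pi\gamma J/(\chi^2M^{1+\gamma})$ gives the formula for $\varsigma$ in (b).

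*The remaining estimates.* First,
$$\mathbb E(u_i-f)^2=\sum_k\lambda(1-w_i)^2+\nu_i\sum_kw_i^2=(1+o(1))(1-\gamma)J\varepsilon+O(\varepsilon^2),$$
which completes (b). Next, $\operatorname{Cov}(f,u_i-f)=-\sum_k\lambda(1-w_i)=O(\varepsilon)$. Since $f-m_i$ is independent of $Y_i$,
$$\operatorname{Cov}(f-m_i,\Delta_i)=-\sum_kw_j\frac{\lambda}{p_i}(\nu_i-\nu_{12})=O\Big(\frac1N\sum_k\bar w\Big)=O(\varepsilon^2).$$
This proves (c).

The quantity in (d) equals $\sum_k(\lambda+\nu_i)(w_i-\bar w)^2$. The terms involving $\nu_i$ sum to $O(\varepsilon^2)$. By (4), $M\lambda(w_i-\bar w)^2\le K\bar w$, and this expression tends to $0$ at each fixed $t$. So the remaining terms sum to $o(\varepsilon)$. ∎

### B.4. The Equilibrium Is Close to the Candidate

Define
$$\hat s_i=\mathbf 1\{u_i>f^\circ\},\qquad I_i=\mathbf 1\{s_i^*\neq\hat s_i\},\qquad\zeta=\sqrt\varepsilon\,\log N.$$
We have $\mathbb Ez_i^2\le\mathbb E(u_i-f)^2=O(\varepsilon)$. So the events $|z_i|>\zeta$ and $|u_i-f|>\zeta$ have negligible probability.

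**Lemma B.4.** *We have $\mathbb EI_i=O(\zeta^2)$, $\mathbb E[|\theta-\theta^\circ|I_i]=O(\zeta^3)$, and $X(s^*)=X(\hat s)+O(\zeta^3)$.*

*Proof.* **Step 1: separating the two firms.** For a pure profile $s$, consider
$$\mathbf 1\{s_1\ne s_2\}-\sum_is_i\operatorname{sign}\Delta_i .$$
This quantity lies in $[0,2(s_1+s_2)]$, and it vanishes when $s=\hat s$. Let $\Gamma_i=\mathbb E[\bar C(f)\operatorname{sign}\Delta_i\mid Y_i]$. Multiplying by $\bar C(f)$ and taking expectations gives
$$X(\hat s)=\sum_i\mathbb E[\hat s_i\Gamma_i],\qquad X(s^*)\ge\sum_i\mathbb E[s_i^*\Gamma_i]-2\sum_i\mathbb E[\bar C^-(f)s_i^*].\tag{5}$$
The last sum is negligible by (D1) and (D2). Put $W_i=\mathbb E[\bar A(f)\mid Y_i]-\Gamma_i$. Combining (5) with (3) yields
$$\sum_i\mathbb E[(\hat s_i-s_i^*)W_i]\le\text{a negligible quantity}.\tag{6}$$

**Step 2: the sign of $W_i$.** Given $Y_i$, the variable $\Delta_i$ is normal with mean $z_i/h$. Its conditional variance is
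$$\varsigma_i^2=\varsigma^2-\mathbb Ez_i^2/h^2=\varsigma^2(1-O(\varepsilon)).$$
Using $2\Phi(t)-1=\sqrt{2/\pi}\,t+O(t^2)$ and Lemma B.3(a),
$$\mathbb E[\operatorname{sign}\Delta_i\mid Y_i]=2\Phi\Big(\frac{z_i}{h\varsigma_i}\Big)-1=\frac{z_i}\chi+O(z_i^2+\varepsilon).$$
Regressing $f-m_i$ on $\Delta_i$ conditionally on $Y_i$, and using Lemma B.3(c),
$$\big|\mathbb E[(f-m_i)\operatorname{sign}\Delta_i\mid Y_i]\big|\le\frac{|\operatorname{Cov}(f-m_i,\Delta_i)|}{\varsigma_i}=O(\varepsilon).$$

Expand $\bar A(f)$ and $\bar C(f)$ to first order around $m_i$. The remainders have conditional expectation $O(v_i)=O(\varepsilon)$. Substituting $m_i=u_i+z_i$ then gives
$$\Gamma_i=\bar C(u_i)\frac{z_i}\chi+O(z_i^2+\varepsilon),\tag{7}$$
$$W_i=\bar A(u_i)+z_i\Big[\bar A'(u_i)-\frac{\bar C(u_i)}\chi\Big]+O(z_i^2+\varepsilon).$$

The bracket is a bounded Lipschitz function of $u_i$. By the definition of $\chi$, it vanishes at $u_i=f^\circ$. With $r_i=\min(|u_i-f^\circ|,1)$, its absolute value is therefore at most $Kr_i$. Also, $(2\hat s_i-1)\bar A(u_i)\ge cr_i$. On the event $|z_i|\le\zeta$, we conclude that
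$$(2\hat s_i-1)W_i\ge\tfrac c2r_i-K\zeta^2.\tag{8}$$

**Step 3: bounding the mismatch.** We have $\hat s_i-s_i^*=(2\hat s_i-1)I_i$, and $W_i$ is bounded. Let $P=\mathbb EI_1+\mathbb EI_2$. Then (6) and (8) give
$$\sum_i\mathbb E[r_iI_i]\le K\zeta^2P+\text{a negligible quantity}.$$
The density of $u_i$ is bounded, so $\mathbb P[r_i\le t]\le Kt$. Hence $\mathbb E[r_iI_i]\ge t(\mathbb EI_i-Kt)$ for every $t>0$. Optimizing over $t$ gives $\mathbb E[r_iI_i]\ge c(\mathbb EI_i)^2$. It follows that
$$P=O(\zeta^2),\qquad\mathbb E[r_iI_i]=O(\zeta^4).$$
Outside an event of negligible probability, $|\theta-\theta^\circ|\le K(r_i+\zeta)$. Therefore $\mathbb E[|\theta-\theta^\circ|I_i]=O(\zeta^3)$.

**Step 4: the value of $X$.** By (3) and Step 3,
$$X(s^*)-X(\hat s)\le\sum_i\mathbb E[A(\theta)(s_i^*-\hat s_i)]=O(\zeta^3).$$
By (5), the same difference is at least $-\sum_i\mathbb E[|\Gamma_i|I_i]$, up to a negligible quantity. By (7), $|\Gamma_i|\le K\zeta$ when $|z_i|\le\zeta$, and $\Gamma_i$ is always bounded. So the difference is also at least $-O(\zeta^3)$. ∎

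### B.5. Proof of Theorem 4.2

The posterior mean $\mathbb E[\theta\mid Y_i]$ is increasing in $m_i$ and equals $\Lambda(m_i)+O(v_i)$. So $s_i^{\rm acc}=\mathbf 1\{m_i>f_i\}$ for some $f_i=f^\circ+O(v_i)$. Moreover, $\mathbb E(m_i-f)^2=v_i$ and $\operatorname{Cov}(f,m_i-f)=-v_i$. Lemma B.2(a) gives $\mathrm{Err}(s_i^{\rm acc})\sim E_0N_i^{-\gamma}$.

Lemmas B.2(a) and B.3 give $\mathrm{Err}(\hat s_i)\sim(1-\gamma)E_0\varepsilon$. By Lemma B.4,
$$|\mathrm{Err}(s_i^*)-\mathrm{Err}(\hat s_i)|\le\mathbb E[|\theta-\theta^\circ|I_i]=O(\zeta^3)=o(\varepsilon).\qquad∎$$

### B.6. Proof of Theorem 4.3

Apply Lemma B.2(b) to the pair $(u_i,f)$. Its covariance hypothesis holds because $\operatorname{Cov}(u_i,u_i-f)=O(\varepsilon)$. This gives $\mathbb P[\hat s_i\ne s^\circ]=\Theta(\sqrt\varepsilon)$.

Lemmas B.2(c) and B.3(d) give $\mathbb P[\hat s_i\neq s_i^{\rm ridge}]=o(\sqrt\varepsilon)$. Both claims now follow from $\mathbb EI_i=O(\zeta^2)=o(\sqrt\varepsilon)$. ∎

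### B.7. Proof of Theorem 4.4

**Accuracy-optimal disagreement.** We have $\operatorname{Var}(m_1-m_2)\le2v_1+2v_2$. The sampling noise alone contributes at least
$$(1-\rho)\,\nu_1\sum_k\Big(\frac{\lambda_k}{\lambda_k+\nu_1}\Big)^2\ge cN^{-\gamma}$$
to this variance, so it is $\Theta(N^{-\gamma})$. Furthermore,
$$\operatorname{Cov}(m_1,m_1-m_2)=\operatorname{Cov}(m_1-f,m_1-m_2)+v_2-v_1=O(N^{-\gamma}),$$
and the two thresholds differ by $O(N^{-\gamma})$. Lemma B.2(b) gives $\mathrm{Dis}(s^{\rm acc})=\Theta(N^{-\gamma/2})$.

**Equilibrium disagreement.** By Lemma B.3(a), $\operatorname{Cov}(u_1,\Delta_1)=\operatorname{Cov}(u_1,z_1)/h=O(\sqrt\varepsilon\,\varsigma)$. Lemmas B.2(b) and B.3(b) therefore give
$$\mathrm{Dis}(\hat s)\sim2\gamma J\varphi\,\varepsilon/\chi.$$

If $\hat s_1\ne\hat s_2$, then $f^\circ$ lies between $u_1$ and $u_2$. In that case $|f-f^\circ|\le\zeta$, outside an event of negligible probability. Hence
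$$\mathbb E\big[|\theta-\theta^\circ|\mathbf 1\{\hat s_1\ne\hat s_2\}\big]=O(\zeta\varepsilon).$$
By Lemma B.4, the same expectation for $s^*$ is $O(\zeta^3)$. Since $C$ is affine, both profiles satisfy $X=C(\theta^\circ)\,\mathrm{Dis}+O(\zeta^3)$. The last part of Lemma B.4 now gives $\mathrm{Dis}(s^*)=\mathrm{Dis}(\hat s)+o(\varepsilon)$.

**Welfare.** Given $\theta$, each firm's profit and consumer welfare can all be written as
$$F_0(\theta)+F_1(\theta)s_1+F_2(\theta)s_2+F_3(\theta)\mathbf 1\{s_1\ne s_2\},$$
with affine coefficients. Here $F_3$ is the average payoff over the two disagreeing action pairs minus the average over the two agreeing pairs.

For either firm, the payoff table gives $F_3=-C$. For consumers, compare with the outcome $(H,H)$. A high type gains $H-L$ when both firms discount, and $(1-\sigma)(H-L)$ when one does. A low type gains $\delta_L$ in either case. Thus
$$F_3(\theta)=\theta\big(\tfrac12-\sigma\big)(H-L)+\tfrac12(1-\theta)\delta_L .$$

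Let $s$ be either $s^*$ or $s^{\rm acc}$. By Lemmas B.2(a) and B.4,
$$\mathbb E[F_i(\theta)(s_i-s^\circ)]=F_i(\theta^\circ)\big(\mathbb P[s_i=1]-\mathbb P[f>f^\circ]\big)+O(\mathrm{Err}(s_i))=O(\zeta^2).$$
When the firms disagree, one of them differs from $s^\circ$. So
$$\mathbb E[F_3(\theta)\mathbf 1\{s_1\ne s_2\}]=F_3(\theta^\circ)\,\mathrm{Dis}(s)+O\big(\mathrm{Err}(s_1)+\mathrm{Err}(s_2)\big).$$

Moving from $s^{\rm acc}$ to $s^*$ therefore changes the expected payoff by
$$-F_3(\theta^\circ)\,\mathrm{Dis}(s^{\rm acc})+O(\zeta^2).$$
Since $\gamma<1$, we have $\zeta^2=\Theta(N^{-\gamma/(1+\gamma)}\log^2N)=o(N^{-\gamma/2})$. The first term dominates, which completes the proof. ∎
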